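# Top-K with Error Feedback: Exact Optimality and the Price of Sparse Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers such as MicroAdam pass only $k$ of the $d$ gradient entries to the optimizer at each step, and keep the rest in an error buffer. Existing guarantees do not say how much this sparsity must cost, or whether another selection rule would cost less. We settle both questions for high-dimensional single-index models with Gaussian features. Top-K with error feedback, followed by a plain SGD step, has the smallest asymptotic error of *any* sparse method, at every density and every iteration. Competing methods may select entries adaptively, use unlimited memory, and apply any coordinate-wise optimizer. The optimal error is given by a scalar recursion.

For noiseless regression with fresh batches of size $n$, the optimal linear rate is $\Theta(\frac kd\log(1+\frac nk))$, so the number of entries that matter is set by the batch size. For ill-conditioned full-batch least squares, the optimal slowdown is $\frac{d}{6k}+O(1)$, which lies between 17 and 18 at 99% sparsity. This yields a worst-case lower bound of $\Omega(\frac dk\sqrt\kappa\log\frac1\epsilon)$ iterations that applies to Top-K itself.

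## 1 Introduction

MicroAdam (Modoranu et al., 2024) starts from the question of whether an optimizer needs every entry of the gradient. It adds each gradient to an error buffer and releases only the largest 1% of the entries. Its authors found that this matches Adam in fine-tuning but falls behind in language-model pre-training, and they attributed the gap to the sparsity of the updates.

Their analysis, like most analyses of error feedback (EF), uses only the fact that Top-K is contractive. Random sparsification has the same contraction factor, so such an analysis cannot distinguish the two. It also cannot show whether a slowdown is caused by the design of the optimizer or by sparsity itself. That requires a lower bound against methods that inspect the entire gradient before deciding what to keep.

**Contributions.** We prove such a bound and match it exactly.

- We find the smallest error that a sparse method can reach after each number of steps, in two high-dimensional Gaussian models (Theorem 1). The class of methods includes both the implemented and the analyzed versions of MicroAdam.
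- We show that Top-K with EF attains this error at all steps simultaneously (Theorem 2). With fresh batches, the optimal method is MicroAdam's compression stage, unquantized, followed by an SGD step. This holds for linear, logistic and non-convex single-index models alike.
- We compute the price of sparsity (Theorem 3). With fresh batches and low density, the slowdown is about $1+\frac{n}{6k}$ for $n\ll k$, and it is unbounded for $n\gg k$. With a full batch and poor conditioning it is about $\frac d{6k}$.

## 2 Related Work

EF was introduced by Seide et al. (2014) and analyzed by Stich et al. (2018), Alistarh et al. (2018), Karimireddy et al. (2019) and Stich and Karimireddy (2020). Richtárik et al. (2021) proposed the EF21 variant. Berg Thomsen et al. (2026) give tight worst-case analyses of specific EF methods.

The closest lower bound is that of He et al. (2023). It has the same order as our Corollary 1, but concerns zero-respecting distributed methods, and the adversary chooses the compressor. It therefore leaves open whether Top-K, or a better rule, avoids the slowdown. The bounds of Lee and Sidford (2013) and Tyurin (2025) concern random coordinates. The coordinate-query bounds of Acharya et al. (2021) concern coordinates chosen before the gradient is seen.

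Without sparsity, Celentano et al. (2020) and Montanari and Wu (2022) identified the optimal first-order method in high dimension. At full density, our full-batch recursion reduces to their state evolution. Rossetti et al. (2024) analyze message passing with prescribed partial updates, and observe that a cyclic schedule can be more efficient than dense updates. They do not treat data-dependent selection.

We use two established sets of ideas. The first is Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), together with the use of rotationally invariant instances against adaptive queries (Simchowitz, 2018; Chewi et al., 2023). The second is the optimality of thresholds for tracking a scalar random walk (Lipsa and Martins, 2011), of which Lemma 1 is a Lagrangian form. The constant $1/6$ for threshold sampling of Brownian motion appears in Åström and Bernhardsson (2002). Our contribution is an exact reduction of sparse optimization to such a tracking problem, in which the quality of the tracking determines the speed of the walk.

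## 3 The Algorithm

**Notation.** We let $d\to\infty$ with $n/d\to\delta\in(0,\infty)$ and $k/d\to\rho\in(0,1]$, keeping the number of steps $T$ fixed. The symbol $o(1)$ denotes a scalar or vector whose norm tends to zero in probability. The operator $\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude. The variables $N,N_0,N_1,\dots$ are independent standard normals, and $P_K,P_K^\perp$ are the projections onto a subspace $K$ and its complement.

**Data Model.** The target $\theta^*$ is uniform on the unit sphere of $\mathbb R^d$. Step $t$ uses labels $y_t$ and a matrix $X_t\in\mathbb R^{n\times d}$ with i.i.d. standard normal entries, independent of $\theta^*$. We consider two regimes.

- **(S) Streaming.** Each batch is fresh, and the label of a row $x$ is drawn from a fixed kernel $P(\cdot\mid\langle x,\theta^*\rangle)$.
- **(F) Full batch.** $X_t=X$ and $y_t=X\theta^*$ for all $t$.

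In (S), for $r\in(0,1]$, let $z\sim\mathcal N(0,1-r)$, $s=z+\sqrt r N$ and $y\sim P(\cdot\mid s)$. Define
$$\psi_r(y,z)=\tfrac1r\,\mathbb E[s-z\mid y,z],\qquad I(r)=\mathbb E\,\psi_r(y,z)^2 .$$
We assume only that $I(1)>0$. If the kernel has a density $p$, then $-\psi_r$ is the $z$-derivative of the smoothed log loss $-\log\mathbb E\,p(y\mid z+\sqrt rN)$. For linear regression with noise variance $\sigma^2$, this is a weighted squared loss and $I(r)=1/(\sigma^2+r)$.

**The Scalar Recursion.** Start from $M_{-1}=R_0=1$ and $\mathsf e_0=0$. For $t\ge0$, set
$$\frac1{M_t}=\frac1{M_{t-1}}+\delta I(R_t)\ \text{ in (S)},\qquad \frac1{M_t}=1+\frac{\delta}{R_t}\ \text{ in (F)}.\tag{1}$$
With $c_t=\sqrt{M_{t-1}-M_t}$, set
$$\mathsf a_t=\mathsf e_t+c_tN_t,\qquad \mathsf e_{t+1}=\mathsf a_t\mathbf 1\{|\mathsf a_t|<\tau_t\},\qquad R_{t+1}=M_t+\mathbb E\,\mathsf e_{t+1}^2,\tag{2}$$
where $\tau_t$ is defined by $\mathbb P(|\mathsf a_t|\ge\tau_t)=\rho$. Since $R_{t+1}=R_t-\mathbb E[\mathsf a_t^2;|\mathsf a_t|\ge\tau_t]$, both $R_t$ and $M_t$ are positive and strictly decreasing.

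**Algorithm Description.** The recursion is deterministic, and supplies the schedule for the following method.

> **Algorithm 1: Top-K with error feedback**
>
> Set $\theta_0=e_0=0$. For $t=0,\dots,T-1$:
>
> 1. $a_t\gets g_t+e_t$
> 2. $e_{t+1}\gets a_t-\mathrm{Top}_k(a_t)$
> 3. $\theta_{t+1}\gets\theta_t-\eta_t\,\mathrm{Top}_k(a_t)$

In (S), $g_t=-\frac1nX_t^\top\psi_{R_t}(y_t,X_t\theta_t)$ is the minibatch gradient, and $\eta_t=\delta M_t$. In (F), we take the least-squares gradient, remove its projection onto the span of $\theta_1,\dots,\theta_t$ and all earlier gradients, and rescale it to length $c_t$. The result is $g_t$, and $\eta_t=1$.

In (S) the buffer accumulates unscaled gradients, and the step size is applied after compression. This is the convention of MicroAdam, whereas classical EF-SGD accumulates $\eta_tg_t$. The two differ under a decreasing schedule, and our proof uses the former.

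**Algorithm Intuition.** Each gradient moves the best available estimate of $\theta^*$ in a fresh random direction. The coordinates of this estimate therefore behave like Gaussian random walks, and $M_t$ is its error. A sparse method must follow these walks while correcting only $k$ of them per step. Its lag adds to its error and also makes the next gradient less informative. The error buffer stores exactly this lag, and Top-K resets its largest entries.

## 4 Optimality Guarantees

### 4.1 Sparse Methods

**Assumption 1 (First-order access).** The method starts at $\theta_0=0$. At step $t$ it observes $y_t$ and the forward pass $X_t\theta_t$. It then chooses any $u_t\in\mathbb R^n$, observes the backward pass $X_t^\top u_t$, and chooses $\theta_{t+1}$. Each choice is an arbitrary measurable function of all earlier observations and a random seed.

This permits the full gradient of any loss on the predictions, with unlimited memory and precision.

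**Assumption 2 (Sparsity).** Together with $\theta_j$, the method chooses a set $S_j$ of at most $k$ coordinates and a subspace $E_j$ of dimension at most $D$, where $D$ does not depend on $d$. For all $j\le t\le T$, the iterate $\theta_t$ agrees with some vector of $E_j$ outside $S_{j+1}\cup\dots\cup S_t$.

A method that changes at most $k$ weights per step qualifies, with $E_j=\mathbb R\theta_j$. So does a method that feeds arbitrary $k$-sparse vectors to a coordinate-wise optimizer: let $E_j$ be spanned by the iterates $\theta_j,\dots,\theta_T$ that would result if all later inputs were zero. This covers dense momentum, weight decay, single-node EF21, and both the sliding-window and AMSGrad forms of MicroAdam.

### 4.2 The Optimal Error

**Theorem 1 (Lower bound).** *In both regimes, every method satisfying Assumptions 1 and 2 has*
$$\|\theta_T-\theta^*\|^2\ge R_T-o(1).$$
*Any estimator computed from its first $T$ steps, even a dense one, has squared error at least $M_{T-1}-o(1)$.*

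**Theorem 2 (Top-K with EF is optimal).** *In both regimes, and for every $T\geq1$, Algorithm 1 satisfies*
$$\|\theta_T-\theta^*\|^2=R_T+o(1),\qquad \|\theta_T-\eta_{T-1}e_T-\theta^*\|^2=M_{T-1}+o(1).$$

**Discussion.** The bounds agree including their constants. In these models, nothing is gained by planning selections ahead, over- or under-correcting the selected entries, or passing them through Adam. Algorithm 1 does not need to know the horizon. If one dense update is allowed at the end, the best choice is to flush the buffer.

### 4.3 The Price of Sparsity

We now take noiseless linear labels, so that $I(r)=1/r$. Define the optimal rate
$$\Lambda(\rho)=\lim_{T\to\infty}\tfrac1T\log(1/R_T).$$
The dense rates are $\Lambda(1)=\log(1+\delta)$ in (S), and $\Lambda(1)=\log\delta$ in (F) with $\delta>1$. We call $\Lambda(1)/\Lambda(\rho)$ the *slowdown*.

**Theorem 3 (Optimal rates).** *Let $\rho<1$. The limit $\Lambda(\rho)$ exists and has the following properties.*

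*(a) In (S), if $\rho\le\frac12$, then*
$$\tfrac\rho2\log\left(1+\tfrac\delta\rho\right)\le\Lambda(\rho)\le4\rho\log\left(1+\tfrac{4\delta}\rho\right).$$
*As $\delta/\rho\to0$, the slowdown is $1+\frac{\delta}{6\rho}\big(1+O(\rho+\delta/\rho)\big)$.*

*(b) In (F), as $\delta\downarrow1$ with $\rho$ fixed, the lower and upper limits of the slowdown lie in*
$$\left[\frac1{6\rho}+\frac12,\ \ \frac1{6\rho}+\frac12+\frac{(2+\sqrt{3\rho})^2}{6}\right].$$

**Corollary 1 (Worst-case complexity).** *Fix $\rho<1$. Take $\kappa$ sufficiently large, then $\epsilon$ sufficiently small, then $d$ sufficiently large. For every randomized method that uses exact values and gradients, starts at zero and satisfies Assumption 2, there is a quadratic with condition number at most $\kappa$ on which it needs at least*
$$\frac{\sqrt\kappa}{24\rho}\log\frac1\epsilon$$
*steps to reduce the squared distance to the minimizer by a factor $\epsilon$ with probability $1/2$.*

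**Discussion.** Since $\delta/\rho$ is the limit of $n/k$, part (a) says that the slowdown stays bounded at vanishing density if and only if $n=O(k)$. Sufficiency, up to constants, is already implied by bounds of the type in Stich and Karimireddy (2020). Part (a) adds necessity for all sparse methods, the logarithmic gain from larger batches, and the leading constant.

Part (b) concerns a diverging condition number. At $\rho=0.01$ the slowdown is between $17.1$ and $18$. Replacing the threshold in (2) by an independent coin gives $R_{t+1}=(1-\rho)R_t+\rho M_t$, whose slowdown in the same limit is $1/\rho=100$. Adaptive selection is thus worth a factor of six as $\rho\to0$, and no more.

Corollary 1 is tight up to an absolute constant, since each query of Nesterov's method can be written in $\lceil d/k\rceil$ sparse steps.

## 5 Limitations and Broader Impact

Exact optimality is proved for isotropic Gaussian features, with $d\to\infty$ before $T\to\infty$. Coordinate-wise adaptivity has no differences in scale to exploit in this model, so the results do not rank Adam against SGD on neural networks. The schedule uses knowledge of the label model, and the full-batch variant stores past gradients. Anisotropic features and low-rank compression remain open.

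The work is theoretical. It suggests that the ratio of batch size to $k$ may contribute to the gap between fine-tuning and pre-training, but we have not tested this.

## A Deferred Proofs

Write $Q_t=\mathrm{span}(\theta_1,\dots,\theta_t)$. A *schedule* is a sequence $1=m_{-1}>m_0>m_1>\dots>0$. Let $\mathcal R_t(m)$ be the value of $R_t$ obtained by running (2) with $m$ in place of $M$. We repeatedly use the fact that $|z+N|$ is stochastically nondecreasing in $|z|$.

### A.1 Intermediate Lemmas: Tracking

**Lemma 1.** *Fix $t\ge1$ and $c_1,\dots,c_{t-1}>0$. Run the threshold recursion in (2) from any $\mathsf a_0$ with a positive density. There are numbers $\pi_j\ge0$ and bounded even functions $U_j,W_j$, nondecreasing on $[0,\infty)$, such that $U_t(e)\le e^2$ and*
$$U_{j+1}(e)+\pi_j\mathbf 1\{e\ne a\}\ge W_j(a)\quad(0\le j<t),\qquad U_j(e)=\mathbb E\,W_j(e+c_jN)\quad(1\le j<t),\tag{3}$$
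$$\mathbb E\,\mathsf e_t^2=\mathbb E\,W_0(\mathsf a_0)-\rho\sum_{j<t}\pi_j.\tag{4}$$
*Consequently, $\mathbb E(e'_t)^2\ge\mathbb E\,\mathsf e_t^2$ for every process with the following properties:*

- *$|a'_0|$ stochastically dominates $|\mathsf a_0|$;*
- *$\mathbb P(e'_{j+1}\ne a'_j)\le\rho$ for $j\geq0$;*
- *$a'_j=e'_j+c_jN_j$ for $j\ge1$, with $N_j$ independent of $e'_j$.*

*Proof.* Set $U_t(e)=\min\{e^2,\tau_{t-1}^2\}$. Going backwards, define
$$W_j(a)=\min\{U_{j+1}(a),U_{j+1}(\tau_j)\},\qquad \pi_j=U_{j+1}(\tau_j)-U_{j+1}(0),$$
and define $U_j$ by (3). These operations preserve evenness and monotonicity. The inequality in (3) is clear if $e=a$, and otherwise follows from $U_{j+1}(e)\ge U_{j+1}(0)$.

The threshold rule satisfies
$$U_{j+1}(\mathsf e_{j+1})+\pi_j\mathbf 1\{|\mathsf a_j|\ge\tau_j\}=W_j(\mathsf a_j),\qquad U_t(\mathsf e_t)=\mathsf e_t^2.$$
Taking expectations and telescoping gives (4). For the other process, (3) gives $\mathbb E(e'_t)^2\ge\mathbb E W_0(a'_0)-\rho\sum_j\pi_j$, and $\mathbb E W_0(a'_0)\ge\mathbb E W_0(\mathsf a_0)$. ∎

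**Lemma 2.** *If $m_j\le m'_j$ for all $j<t$, then $\mathcal R_t(m)\le\mathcal R_t(m')$.*

*Proof.* Drive (2) by the increments of a standard Brownian motion $B$ at the times $1-m_j$. Define the *tracker*
$$\mathsf x_0=0,\qquad\mathsf x_{j+1}=B(1-m_j)-\mathsf e_{j+1}.$$
It changes with probability $\rho$ at each step, and $\mathcal R_t(m)=\mathbb E(B(1)-\mathsf x_t)^2$.

Construct $\mathsf x'$ from $m'$ and the same $B$. Then $\mathsf x'_{j+1}$ is determined by $B$ up to time $1-m'_j\le1-m_j$. Hence Lemma 1 applies to $a'_j=B(1-m_j)-\mathsf x'_j$ and $e'_{j+1}=B(1-m_j)-\mathsf x'_{j+1}$. It gives $\mathcal R_t(m')=m_{t-1}+\mathbb E(e'_t)^2\ge\mathcal R_t(m)$. ∎

The next lemma extends this bound to coupled coordinates and to combinations of iterates chosen in hindsight.

**Lemma 3.** *Let $(\theta_j,S_j,E_j)$ satisfy Assumption 2 and be adapted to a filtration $(\mathcal G_j)$. Let $w_j\sim\mathcal N(0,\mathrm{Id}/d)$ be $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. For fixed nonzero $b_0,\dots,b_{t-1}$ with $m_j:=1-\sum_{i\le j}b_i^2>0$,*
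$$\mathrm{dist}^2\Big(\sum_{j<t}b_jw_j,\ Q_t\Big)+m_{t-1}\ge\mathcal R_t(m)-o(1).$$

*Proof.* Apply Lemma 1 to the schedule $m$, and put $U_0(e)=\mathbb EW_0(e+b_0N)$, so that $U_0\ge\mathbb EW_0(\mathsf a_0)$. Let $Y_j=\sqrt d\sum_{i<j}b_iw_i$, and write $\mathrm{av}$ for the average over coordinates.

First fix an adapted sequence $z_j$ with $z_{j+1}-z_j$ supported on $S_{j+1}$. By (3),
$$\mathrm{av}\,U_{j+1}(Y_{j+1}-z_{j+1})\ge\mathrm{av}\,W_j(Y_{j+1}-z_j)-\pi_jk/d .$$
Given $\mathcal G_j$, the average on the right has independent bounded terms and mean $\mathrm{av}\,U_j(Y_j-z_j)$. By Hoeffding's inequality and (4), for each $\epsilon>0$ and all large $d$,
$$\tfrac1d\|Y_t-z_t\|^2\ge\mathbb E\,\mathsf e_t^2-\epsilon\tag{5}$$
except with probability $te^{-cd}$. Here $c>0$ does not depend on the sequence $z_j$.

Let $[x]$ clip each coordinate of $x$ to $[-C,C]$ and round it to a grid of spacing $\epsilon$. The map $[\cdot]$ is constant on the faces of an arrangement of $O(d)$ hyperplanes. Since $E_j+Q_j$ has bounded dimension, its image has at most $d^{O(1)}$ elements. List them lexicographically, padding by repetition to a fixed length. This list is $\mathcal G_j$-measurable.

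Fix one position in each list $j=0,\dots,t$. Let $z_0$ be the selected vector of list $0$. Let $z_j$ equal the selected vector of list $j$ on $S_j$, and $z_{j-1}$ elsewhere. This defines $d^{O(1)}$ adapted sequences, so (5) holds for all of them with probability tending to one.

By Assumption 2, each $x\in Q_t$ agrees outside $S_{j+1}\cup\dots\cup S_t$ with some $x^{(j)}\in E_j+Q_j$. Selecting $[x^{(j)}]$ from list $j$ gives $z_t=[x]$. Thus (5) holds for $[x]$, simultaneously over $x\in Q_t$.

Finally, coordinate by coordinate,
$$|Y_t-x|\ge|Y_t-[x]|-\epsilon-(|Y_t|-C)_+.$$
The mean square of the last term converges to a limit that vanishes as $C\to\infty$. Taking $C$ large and $\epsilon$ small proves the claim. ∎

### A.2 Intermediate Lemmas: Information

**Lemma 4.** *The function $I$ is nonincreasing on $(0,1]$ and continuous on $(0,1)$.*

*Proof.* Realize $z=B(v)$ and $s=B(1)$, where $v=1-r$. Given $(B(1),y)$, the process $B$ is a Brownian bridge, so $(B(1)-B(v))/(1-v)$ is a martingale in $v$. Its conditional expectation given $y$ and the path up to $v$ is $\psi_{1-v}(y,B(v))$. This is again a martingale, so its second moment is nondecreasing in $v$.

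Next, $r-r^2I(r)$ is the least mean squared error for predicting $s$ from $(y,z)$. As $r'\to r\in(0,1)$, both density ratios between the two laws of $(s,z,y)$ tend to one in $L^2$. The optimal prediction errors have bounded fourth moments. Evaluating each optimal predictor under the other law proves continuity. ∎

Put $A_t=X_t/\sqrt n$. We may assume that $\|u_t\|=1$, and in (F) that the $u_t$ are orthonormal. Indeed, Gram–Schmidt loses no information, and a redundant query can be replaced by a new direction. Define
$$K_t=Q_t+\mathrm{span}(A_j^\top u_j:j<t),\qquad \bar Q_t=Q_t+\mathbb R\theta^*,$$
$$p_t=P_{K_t}^\perp\theta^*,\qquad v_t=P_{Q_t}^\perp\theta^*,\qquad r_t=\|v_t\|^2\ge\|p_t\|^2.$$
Thus $p_t$ is the part of the target that the method has not learned, and $v_t$ is the part that its iterates do not span. When $r_t>0$,
$$A_t^\top u_t\in\gamma_t\theta^*+G_t+Q_t,\qquad\text{where}\quad\gamma_t=\frac{\langle u_t,A_tv_t\rangle}{r_t},\quad G_t=P_{\bar Q_t}^\perp A_t^\top u_t.\tag{6}$$

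We use the standard conditioning property of Gaussian matrices: after adaptive left and right queries, the block orthogonal to both query spaces is still a fresh Gaussian matrix. In particular, given $\theta^*$, the earlier observations, $y_t$ and the restriction of $A_t$ to $\bar Q_t$, we have $G_t\sim\mathcal N(0,P^\perp_{\bar Q_t}/n)$. Hence
$$\|G_t\|^2=1/\delta+o(1),\qquad P_{K_t}G_t=o(1),\qquad\langle G_t,p_t\rangle=o(1).\tag{7}$$
It also follows that $P_{K_t}^\perp A_t^\top u_t\neq0$ almost surely. Let $\omega_t$ be its direction, and let $b_t=\langle\theta^*,\omega_t\rangle$.

**Lemma 5.** *There are a filtration and vectors $w_j=\omega_j+o(1)$ as in Lemma 3 such that*
$$P_{K_t}\theta^*=\sum_{j<t}b_jw_j+o(1),\qquad\|p_t\|^2=1-\sum_{j<t}b_j^2+o(1).$$
*Every estimator computed from the first $t$ steps has squared error at least $\|p_t\|^2-o(1)$.*

*Proof.* Let an orthogonal matrix $O$ act by $\theta^*\mapsto O\theta^*$ and $X_j\mapsto X_jO^\top$. This preserves the joint law and the labels. It preserves the forward pass when $O\theta_j=\theta_j$, and it multiplies the backward pass by $O$.

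Conditioning an invariant law on an equivariant statistic leaves it invariant under the stabilizer of the observed value. By induction, the conditional law of the data and target, given the seed and observations, is invariant under every $O$ that fixes the iterates and backward passes so far. We draw two consequences.

First, just before backward pass $t$, the vector $\omega_t$ is conditionally uniform on the unit sphere of $K_t^\perp$. Draw an auxiliary $\tilde w_t\sim\mathcal N(0,\mathrm{Id}/d)$ and set
$$w_t=\|P_{K_t}^\perp\tilde w_t\|\,\omega_t+P_{K_t}\tilde w_t.$$
Let $\mathcal G_t$ contain the seed, the observations before this pass, and the earlier auxiliary vectors. Then $w_t$ has the required conditional law, and $w_t=\omega_t+o(1)$.

Second, a unit vector chosen by the method orthogonally to its iterates and backward passes has inner product $o(1)$ with $\theta^*$. Hence adjoining a new iterate, or a final estimator, to their span changes the projection of $\theta^*$ by $o(1)$. Only the orthonormal directions $\omega_j$ contribute, which proves the remaining claims. ∎

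**Lemma 6.** *The variables $\|p_t\|^{-1}$ are bounded in probability, and*
$$\|p_{t+1}\|^{-2}\le1+\delta\sum_{j\le t}I(r_j)+o(1)\ \text{ in (S)},\qquad\|p_{t+1}\|^{-2}\le1+\frac\delta{r_t}+o(1)\ \text{ in (F)}.$$
*In (F), equality holds if $A\bar Q_t\subseteq\mathrm{span}(u_0,\dots,u_t)$.*

*Proof.* We have $\|p_0\|=1$. If $\|p_t\|^{-1}$ is bounded in probability, so is $|\gamma_t|\le\|A_t\|/\|p_t\|$. By (6) and (7),
$$\omega_t=\frac{\gamma_tp_t+G_t}{\nu_t}+o(1),\qquad b_t=\frac{\gamma_t\|p_t\|^2}{\nu_t}+o(1),\qquad \nu_t^2=\gamma_t^2\|p_t\|^2+\frac1\delta.\tag{8}$$
Substituting into $\|p_{t+1}\|^2=\|p_t\|^2-b_t^2+o(1)$ gives
$$\|p_{t+1}\|^{-2}=\|p_t\|^{-2}+\delta\gamma_t^2+o(1).\tag{9}$$
This proves boundedness by induction. It remains to bound the $\gamma_j$.

*Regime (S).* Condition on $\theta^*$, the past, $y_t$ and the restriction of $X_t$ to $Q_t$. This determines $u_t$. The entries of $X_tv_t$ are then independent, with means $r_t\psi_{r_t}(y_{t,i},z_i)$, where $z=X_tP_{Q_t}\theta^*$.

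These conditional means have bounded fourth moments. Given only $\theta^*$ and the past, they are i.i.d. across rows. By Chebyshev's inequality, their mean square is $r_t^2I(r_t)+o(1)$. The conditional variances have bounded second moments, so their maximum is $O(\sqrt n)$ in probability. Hence $n^{-1/2}\langle u_t,X_tv_t\rangle$ is within $o(1)$ of its conditional mean. Cauchy–Schwarz now gives $\gamma_t^2\le I(r_t)+o(1)$.

*Regime (F).* Let $\Gamma=A-\sum_{j\le t}u_jG_j^\top$. By (6),
$$\langle u_j,\Gamma v_t\rangle=\gamma_jr_t\qquad\text{for every }j\le t.$$
Take $q_0=\theta^*$, and let $q_i$ be a unit vector in $\bar Q_i$ orthogonal to $\bar Q_{i-1}$, omitting $i$ if there is none. The product $\langle G_j,q_i\rangle$ vanishes for $j\ge i$ and equals $\langle u_j,Aq_i\rangle$ for $j<i$. Therefore $\Gamma q_i$ is the component of $Aq_i$ orthogonal to $u_0,\dots,u_{i-1}$.

Given everything revealed earlier, this component is a fresh Gaussian with variance $1/n$ in each of $n-i$ directions. So the vectors $\Gamma q_i$ are orthonormal up to $o(1)$, and $\|\Gamma v_t\|^2=r_t+o(1)$. Bessel's inequality gives $\sum_{j\le t}\gamma_j^2\le1/r_t+o(1)$. Under the stated inclusion, $\Gamma v_t$ lies in the span of the $u_j$, and equality holds. ∎

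### A.3 Proof of the Lower Bound

We prove $r_t\ge R_t-o(1)$ by induction, starting from $r_0=R_0=1$. Suppose it holds for all $j<t$. Lemmas 4 and 6, together with (1), give $\|p_{j+1}\|^2\ge M_j-o(1)$ for $j<t$. By Lemma 5, the random vector $b=(b_0,\dots,b_{t-1})$ is therefore within $o(1)$ of the compact set
$$\mathcal B=\Big\{b:\ 1-\sum_{i\le j}b_i^2\ge M_j\ \text{ for all }j<t\Big\}.$$
Since $Q_t\subseteq K_t$, the same lemma gives $r_t=F(b)+o(1)$, where
$$F(b)=\mathrm{dist}^2\Big(\sum_{j<t}b_jw_j,\ Q_t\Big)+1-\|b\|^2.$$

At each fixed point of $\mathcal B$ with nonzero entries, Lemmas 3 and 2 give $F\ge R_t-o(1)$. Such points are dense in $\mathcal B$. With probability tending to one, $F$ is Lipschitz on the unit ball with an absolute constant. Taking arbitrarily fine finite nets gives $r_t\ge R_t-o(1)$.

Theorem 1 follows from $\|\theta_T-\theta^*\|^2\ge r_T$ and the last claim of Lemma 5. ∎

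### A.4 Analysis of Algorithm 1

Let $\mathsf x_t$ be the tracker from Lemma 2 for the schedule $M$. Drive $d$ copies of it by the coordinates of $\sqrt d\,w_j$, and let $\hat\theta_t$ be the resulting vector divided by $\sqrt d$. Put $\mu_t=\sum_{j<t}c_jw_j$. We prove by induction that
$$b_j=c_j+o(1)\ \ (j<t),\qquad\theta_j=\hat\theta_j+o(1)\ \ (j\le t),\qquad\theta_t-\eta_{t-1}e_t=\mu_t+o(1).\tag{10}$$
This is trivial for $t=0$.

**Consequences of (10).** Lemma 5 gives $P_{K_t}\theta^*=\mu_t+o(1)$ and $\|p_t\|^2=M_{t-1}+o(1)$. By the law of large numbers, the Gram matrix of $\theta^*,\theta_1,\dots,\theta_t$ converges to the second-moment matrix of $B(1),\mathsf x_1,\dots,\mathsf x_t$.

On the event $\mathsf x_j\ne\mathsf x_{j-1}$ we have $\mathsf e_j=0$. On that event, $B(1)-\mathsf x_l$ is an odd function of the later Brownian increments for each $l\ge j$. Hence
$$\mathbb E\big[(\mathsf x_j-\mathsf x_{j-1})(B(1)-\mathsf x_l)\big]=0\qquad(l\ge j).$$
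The increments of $\mathsf x$ up to time $t$ are thus mutually orthogonal, nonzero in $L^2$, and orthogonal to $B(1)-\mathsf x_t$. It follows that
$$v_t=\theta^*-\theta_t+o(1),\qquad r_t=R_t+o(1).\tag{11}$$
So (10) implies both claims of Theorem 2. To advance the induction, we show that
$$b_t=c_t+o(1),\qquad-\eta_ta_t=\mu_{t+1}-\theta_t+o(1).\tag{12}$$

**Regime (F).** By the Gram matrix limit, $\theta^*,\theta_1,\dots,\theta_t$ are linearly independent with probability tending to one. Each new direction produces a fresh Gaussian under $A$, so the residuals $A(\theta^*-\theta_j)$, $j\le t$, are also linearly independent. They span $A\bar Q_t$, and $u_0,\dots,u_t$ are their Gram–Schmidt vectors. In particular, $g_t=-c_t\omega_t$.

The equality case of Lemma 6 gives $\|p_{t+1}\|^2=M_t+o(1)$, and so $b_t^2=c_t^2+o(1)$. By (11),
$$\gamma_tr_t=\langle u_t,A(\theta^*-\theta_t)\rangle+o(1)\ge-o(1).$$
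Hence (8) gives $b_t=c_t+o(1)$. The second part of (12) follows from (10).

**Regime (S).** Write $I=I(R_t)$ and $\psi=\psi_{R_t}$. Given the past and $\theta^*$, the pairs $(\langle x,\theta^*\rangle,\langle x,\theta_t\rangle)$ are i.i.d. Gaussian over the rows $x$. For $t=0$, their law is exactly that of $(s,z)$ with $r=1$. For $t\ge1$, their covariance converges to that of $(s,z)$ with $r=R_t$. This limit is nonsingular, so the density ratio tends to one in every $L^p$.

Since $\psi$ has all moments, the empirical averages of $\psi^2$, $\psi z$ and $\psi s$ converge to $I$, $0$ and $R_tI$. The last two determine the projection of $g_t$ onto $\mathrm{span}(\theta^*,\theta_t)$. The remaining component is conditionally an isotropic Gaussian. Therefore
$$-g_t=I(\theta^*-\theta_t)+\sqrt I\,G_t+o(1),\qquad\gamma_t=\sqrt I+o(1).$$
By (1), we have $\nu_t^2=M_{t-1}/\eta_t+o(1)$ and $c_t^2=\eta_tIM_{t-1}$. So (8) gives
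$$b_t=c_t+o(1),\qquad c_t\omega_t=\eta_t\big(Ip_t+\sqrt I\,G_t\big)+o(1).$$
Using $\theta^*=\mu_t+p_t+o(1)$ and (10),
$$-\eta_t(g_t+e_t)=c_t\omega_t+\Big(\eta_tI+\frac{M_t}{M_{t-1}}\Big)(\mu_t-\theta_t)+o(1).$$
The bracket equals one by (1), which proves (12).

**The Top-K step.** By (12), the vector $-\sqrt d\,\eta_ta_t$ is within $o(1)$ in mean square of $d$ independent copies of $\mathsf a_t$. The law of $\mathsf a_t$ has a positive bounded density. Hence Top-K on the former and thresholding at $\tau_t$ on the latter select sets that differ in a vanishing fraction of the coordinates. By uniform integrability, these coordinates contribute $o(1)$ to the mean square.

Thus $\theta_{t+1}=\hat\theta_{t+1}+o(1)$. Finally, $\theta_{t+1}-\eta_te_{t+1}=\theta_t-\eta_ta_t=\mu_{t+1}+o(1)$, which completes the induction. ∎

### A.5 Analysis of the Rates

Fix $\rho<1$ and $\ell>1$, and consider the Markov chain
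$$\xi'=\sqrt\ell\,\xi\,\mathbf 1\{|\xi|<\tau\}+N.$$
It regenerates after each visit to $\{|\xi|\ge\tau\}$, and its cycle length has geometric tails. It therefore has a stationary law, under which $\mathbb P(|\xi|\ge\tau)$ is the reciprocal of the mean cycle length. That mean is continuous in $\tau$ and ranges from $1$ to $\infty$. Choose $\tau$ so that the probability equals $\rho$.

Under this stationary law, define
$$V=\mathbb E[\xi^2;|\xi|<\tau],\qquad J=\mathbb E[\xi^2;|\xi|\ge\tau].$$
Stationarity of the second moment gives $J=1+(\ell-1)V$. Also $V\le\tau^2\le J/\rho$. Put $\chi(\ell)=(\ell-1)J$ in (S), and $\chi(\ell)=\ell J$ in (F).

**Lemma 7.** *If $\chi(\ell)\le\delta$, then $R_t\le J\ell^{-t}$ for all $t$. If $\chi(\ell)>\delta$, then $R_t\ge\beta\ell^{-t}$ for some $\beta>0$ and all $t$.*

*Proof.* Consider the schedule $m_j=\beta\ell^{-j-1}$ for $j\ge0$. Its increments satisfy $c_j^2=(\ell-1)m_j$ for $j\geq1$. If (2) were started from $\mathsf a_0=\sqrt{(\ell-1)m_0}\,\xi$, it would be the rescaled stationary chain, with $m_t+\mathbb E\,\mathsf e_{t+1}^2=Jm_t$. Its actual start is $\sqrt{1-m_0}\,N$.

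Suppose $\chi\le\delta$, and take $\beta=1$. The actual start is then stochastically smaller in absolute value, so Lemma 1 gives $\mathcal R_{t+1}(m)\le Jm_t$. This also holds for $t=-1$. If $M_j\le m_j$ for all $j\le t$, Lemma 2 gives $R_{t+1}\le Jm_t$. Then (1) and $\chi\le\delta$ give $1/M_{t+1}\ge\ell/m_t$. Induction proves the first claim.

Suppose $\chi>\delta$. The variable $|\xi|$ is stochastically dominated by $|\sqrt\ell\tau+N|$, and hence by $C|N|$ for some $C$. For small $\beta$ the actual start is therefore the larger one, and $\mathcal R_{t+1}(m)\ge Jm_t$ for $t\geq0$. Require also $\beta\le M_0$, and in (F) that $\beta\le\ell-\delta/J$. If $M_j\ge m_j$ for all $j\le t$, then $R_{t+1}\ge Jm_t$, and (1) gives $1/M_{t+1}\le\ell/m_t$. Induction proves the second claim. ∎

One of the two cases applies to every $\ell>1$, so the limit $\Lambda(\rho)$ exists.

**Lemma 8.** *If $\varepsilon:=(\ell-1)/\rho\le\frac12$, then, with absolute implied constants,*
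$$-O(\varepsilon/\rho)\le 6V-\frac1\rho+3\le(2+\sqrt{3\rho})^2+O(\varepsilon/\rho).$$

*Proof.* From $J=1+\varepsilon\rho V\le1+\varepsilon J$ we get $1\le J\le1+2\varepsilon$. Stationarity of the fourth moment gives
$$\frac{J^2}\rho+\rho\,\mathrm{Var}\big(\xi^2\,\big|\,|\xi|\ge\tau\big)=6\ell V+3+(\ell^2-1)\,\mathbb E[\xi^4;|\xi|<\tau].$$
Since $\tau^2\le J/\rho$, the last term is $O(\varepsilon/\rho)$. Hence
$$6V-\tfrac1\rho+3=\rho\,\mathrm{Var}\big(\xi^2\,\big|\,|\xi|\ge\tau\big)+O(\varepsilon/\rho).$$
This proves the lower bound.

For the upper bound, write $\xi=z+N$ with $|z|\le\sqrt\ell\tau$, and condition on $z$ and on $\xi\ge\tau$. Raising the conditioning level to $\sqrt\ell\tau$ increases $\xi$ stochastically. The overshoot of a standard normal above a nonnegative level is stochastically at most $|N|$. The same applies to the negative tail. So, given $|\xi|\ge\tau$, the variable $|\xi|$ is stochastically at most $\sqrt\ell\tau+|N|$. Bounding the variance by the second moment about $\tau^2$, we obtain
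$$\sqrt{\rho\,\mathrm{Var}\big(\xi^2\,\big|\,|\xi|\ge\tau\big)}\le\sqrt\rho\,\big\|(\ell-1)\tau^2+2\sqrt\ell\tau|N|+N^2\big\|_{L^2}\le2+\sqrt{3\rho}+O(\varepsilon).\qquad∎$$

**Proof of Theorem 3(a).** For the lower bound, let $h=\lceil1/\rho\rceil$ and take the schedule $m_j=\ell^{-j-1}$. Consider the process that resets its error every $h$ steps, with a uniformly random phase. Comparing with it in Lemma 1 gives $\mathcal R_{t+1}(m)\le J'm_t$, where $J'=\frac1h\sum_{i<h}\ell^i$. The first induction in Lemma 7 applies whenever $(\ell-1)J'\le\delta$, that is, whenever $\ell^h\le1+h\delta$. Hence
$$\Lambda(\rho)\ge\tfrac1h\log(1+h\delta)\ge\tfrac\rho2\log(1+\delta/\rho).$$

For the upper bound, let $h=\lfloor1/(2\rho)\rfloor\ge1/(4\rho)$. In the absence of resets, $h$ steps of the chain add a Gaussian of variance $s^2=(\ell^h-1)/(\ell-1)$. A cycle thus survives each block of $h$ steps with conditional probability at most $\tau/s$. If $\tau<s/2$, its mean length would be less than $2h\le1/\rho$, a contradiction. Therefore
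$$\chi(\ell)\ge(\ell-1)\rho\tau^2\ge\rho(\ell^h-1)/4,$$
and Lemma 7 gives $\Lambda(\rho)\le\frac1h\log(1+4\delta/\rho)$.

For the expansion, put $x=\delta/\rho$. Lemma 8 gives
$$\chi(\ell)/\rho=\varepsilon+\tfrac{\varepsilon^2}6\big(1+O(\rho+\varepsilon)\big).$$
Applying Lemma 7 on both sides of $\chi=\delta$ gives
$$e^{\Lambda(\rho)}=1+\rho\Big(x-\tfrac{x^2}6\big(1+O(\rho+x)\big)\Big).$$
Comparing with $e^{\Lambda(1)}=1+\rho x$ yields the stated slowdown. ∎

**Proof of Theorem 3(b).** Fix $s>0$ and take $\ell=1+(\delta-1)/s$, so that $\log\ell\sim(\log\delta)/s$ as $\delta\downarrow1$. Since $\chi(\ell)=1+(\ell-1)(1+\ell V)$, the condition $\chi\le\delta$ is equivalent to $1+\ell V\le s$.

By Lemma 8, all limit points of $1+\ell V$ lie in the stated interval. If $s$ is above the interval, Lemma 7 gives $\Lambda(\rho)\ge\log\ell$ for $\delta$ near one. If $s$ is below it, Lemma 7 gives $\Lambda(\rho)\le\log\ell$. ∎

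**Proof of Corollary 1.** Use $f(\theta)=\frac1{2n}\|X(\theta-\theta^*)\|^2$, whose values and gradients are available under Assumption 1. The extreme eigenvalues of its Hessian converge to $(1\pm\delta^{-1/2})^2$ (Bai and Yin, 1993). Choose $\delta>1$ so that their ratio is $\kappa-1$. Then $\log\delta\sim4/\sqrt\kappa$.

For large $\kappa$, Theorem 3(b) gives $\Lambda(\rho)<24\rho/\sqrt\kappa$. For small $\epsilon$, it follows that $R_t>2\epsilon$ for all $t\le\frac{\sqrt\kappa}{24\rho}\log\frac1\epsilon$. Theorem 1 holds along any sequence of methods indexed by $d$, and hence uniformly over methods with a given $D$. Thus, with probability tending to one, the condition number is at most $\kappa$ and none of these iterates reaches accuracy $\epsilon$. Averaging over the data gives a fixed quadratic on which the success probability is below $1/2$. ∎
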